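\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{On the Exponentially Stabilizing Proportional Boundary Gains of Variational Port-Hamiltonian Systems with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how exponential stability can depend on the gain of a proportional boundary controller. We consider linear port-Hamiltonian systems in the variational framework on an interval, with a first-order Hamiltonian and bounded measurable coefficients.
We characterize the sets of positive semidefinite matrices that occur as the set of exponentially stabilizing gains of such a system.
For a scalar gain these are exactly the open subsets of $[0,\infty)$. Each of them occurs for a two-component wave equation that is fully damped at one end and asymptotically stable for every gain.
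For one such equation, an arbitrarily weak boundary spring turns at best logarithmic decay into exponential decay.
In the opposite direction, suppose that one gain is exponentially stabilizing. Then so is every asymptotically stabilizing gain, provided that the controller is collocated with a damper, or that the mass and the inverse stiffness have convergent averages at both ends.
Without these provisos, all scalar gains outside a set of Hausdorff dimension zero still give polynomial decay.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Energy-based boundary control of flexible structures usually combines two terms. A derivative term injects damping, and a proportional term acts as a spring that fixes the equilibrium.
The variational formulation of infinite-dimensional port-Hamiltonian systems (ipH-V systems) suits such controllers, since the displacements are part of the state.
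For linear ipH-V systems on an interval, \cite{LES} prove that every positive semidefinite proportional gain leads to a contraction semigroup, as long as no rigid motion remains.
Their coefficients are merely bounded and measurable.

Finer stability results are available in the Stokes--Dirac setting.
Full dissipation at one end gives exponential stability if the energy density is continuously differentiable or of bounded variation, see \cite{JZ} and \cite{Schmid}.
Asymptotic stability is characterized in \cite{WZ}. Exponential stability is characterized in \cite{TW} under a bound on the fundamental solutions, and in \cite{KW} for all bounded, uniformly positive measurable densities.
That rough coefficients can trap high frequencies is known from \cite{CZ}.
These results concern a fixed boundary condition without position feedback.
Position feedback is commonly regarded as a term of lower order, and by \cite{Gibson} and \cite{Triggiani} a compact feedback operator cannot upgrade asymptotic stability to exponential stability.
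One might therefore expect the proportional gain to be irrelevant for exponential stability, once eigenvalues on the imaginary axis are excluded.

We ask which sets of proportional gains can be exponentially stabilizing in the class of \cite{LES}, and Theorem~\ref{th:main} gives the complete answer.
The gains that fail are those which map $u$ to $f$ for some pair $(u,f)$ in a compact set of displacements and forces, and every compact set of normalized pairs occurs.
For a scalar gain, openness is thus the only restriction on the stabilizing set.
The expectation above fails because a mode of frequency $\omega$ can be concentrated in a boundary layer of width $1/\omega$. A spring then shifts its frequency by an amount of order one, which is comparable to an exponential decay rate.
Theorem~\ref{th:rigid} gives three verifiable conditions under which the expectation is correct. Theorem~\ref{th:thin} shows that, if one scalar gain is exponentially stabilizing, then only a set of gains of dimension zero can lack polynomial decay.
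We are not aware of an earlier characterization of this kind.

Several ingredients of the construction are classical.
Placing cells for widely separated frequencies next to each other follows \cite{CZ}.
Each cell contains a profile of the type found by \cite{NW}, obtained by double commutation as in \cite{GT}, and a helical medium, which is solved in a rotating frame as in \cite{deVries}.
The mechanism is the interference of resonances described by \cite{FW}.
The work lies in combining these elements so that the gain selects the interference, while all other frequencies stay uniformly damped.

Section~\ref{sec:theory} fixes the notation and recalls the semigroup results that are needed.
Section~\ref{sec:sys} describes the system class and states three lemmas, which are proved in the appendices.
The theorems and their proofs are given in Section~\ref{sec:main}.
Section~\ref{sec:example} applies them to a Timoshenko beam and to a two-component string.

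\section{THEORETICAL BACKGROUND}\label{sec:theory}

\subsection{Notation}

The spaces $L^2$ and $W^{1,2}$ consist of $\mathbb{C}^n$-valued functions of $\xi\in[0,L]$, whereas all coefficient matrices are real.
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $v^*=\bar v^\tp$. Real and imaginary parts of matrices are taken entrywise.
The cone of real symmetric positive semidefinite $m\times m$ matrices is $\mathbb{S}^m_+$.
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the fixed data and on the gain. They do not depend on the frequency, on the solution, or on the cell parameters $D$ and $\zeta$ introduced below.

\subsection{Functional Analytic Preliminaries}

For $q\in W^{1,2}$ and $q_\partial=(q(L),q(0))$ we use the trace inequality in its multiplicative form
\begin{equation}\label{eq:trace}
|q_\partial|^2\lesssim \|q\|_{L^2}\|q\|_{W^{1,2}}\,.
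\end{equation}
Stability is decided by the following results.

\begin{thm}\label{th:semigroup}
Let $\mathcal{A}$ generate a contraction semigroup on a Hilbert space and have compact resolvent $R(\lambda)=(\lambda I-\mathcal{A})^{-1}$.
\begin{enumerate}[label=(\alph*)]
\item The semigroup is asymptotically stable if and only if $\mathcal{A}$ has no eigenvalue on $i\mathbb{R}$ (\cite{AB}, \cite{LV}).
\item In that case, it is exponentially stable if and only if $R$ is bounded on $i\mathbb{R}$ (\cite{Pruss}).
\item If it is asymptotically stable and $\|R(i\omega)\|=O(|\omega|^\beta)$ as $|\omega|\to\infty$ for some $\beta>0$, then $\|e^{t\mathcal{A}}\mathcal{A}^{-1}\|=O(t^{-1/\beta})$ as $t\to\infty$ (\cite{BT}).
\end{enumerate}
\end{thm}

We speak of polynomial stability if the conclusion of (c) holds for some $\beta>0$.

\section{System Representation}\label{sec:sys}

In terms of the displacements $q$, the momenta $p$ and the flux $w=B^\tp q+Cq_\xi$, the ipH-V systems of \cite{LES} read
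\begin{equation*}
\dot q=M^{-1}p\,,\quad \dot p=w_\xi-Bq_\xi-Aq-\mathcal{R}_{22}M^{-1}p\,.
\end{equation*}
With $e_\partial=(w(L),-w(0))$ and $N\in\mathbb{R}^{2n\times m}$, a force $g$ enters through the boundary conditions
\begin{equation*}
(I-P)q_\partial=0\,,\quad P(e_\partial+T_0q_\partial+K\dot q_\partial)=PNg\,.
\end{equation*}
The loop is closed by $g=-\Gamma N^\tp q_\partial$ with a gain $\Gamma\in\mathbb{S}^m_+$, so that the boundary stiffness becomes $T=T_0+N\Gamma N^\tp$.
On $\mathcal{Q}=\{q\in W^{1,2}:(I-P)q_\partial=0\}$ we define the symmetric bilinear forms
\begin{align*}
\mu(q,v)&=\textstyle\int_0^L v^\tp Mq\dd\xi\,,\\
d(q,v)&=\textstyle\int_0^L v^\tp \mathcal{R}_{22}q\dd\xi+v_\partial^\tp Kq_\partial\,,\\
a_\Gamma(q,v)&=\textstyle\int_0^L v_\xi^\tp w+v^\tp(Aq+Bq_\xi)\dd\xi+v_\partial^\tp Tq_\partial\,,
\end{align*}
and $b_{\Gamma,\lambda}=\lambda^2\mu+\lambda d+a_\Gamma$.
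The data are called a \emph{plant with $m$ inputs} if they satisfy the assumptions of \cite{LES}, which we group as follows.
\begin{enumerate}[label=(A\arabic*)]
\item $A,B,C,M,\mathcal{R}_{22}$ are bounded and measurable. All but $B$ are symmetric, $C$ and $M$ are uniformly positive definite, $\mathcal{R}_{22}\geq0$ and $A\geq BC^{-1}B^\tp$.
\item $P$ is an orthogonal projector and $K,T_0\in\mathbb{S}^{2n}_+$.
\item If $q\in\mathcal{Q}$ and $a_0(q,\bar q)=0$, then $q=0$.
\end{enumerate}
By Theorems~5 and~6 of \cite{LES}, we have $a_\Gamma(q,\bar q)\asymp\|q\|^2_{W^{1,2}}$, and the closed-loop operator $\mathcal{A}_\Gamma$ generates a contraction semigroup on $\mathcal{X}=\mathcal{Q}\times L^2$ with the norm
\begin{equation*}
\|(q,p)\|^2=a_\Gamma(q,\bar q)+\textstyle\int_0^Lp^*M^{-1}p\dd\xi\,.
\end{equation*}
The object of this paper is the set
\begin{equation*}
\Sigma=\{\Gamma\in\mathbb{S}^m_+: e^{t\mathcal{A}_\Gamma}\text{ is exponentially stable}\}\,.
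\end{equation*}

Integration by parts shows that $(\lambda I-\mathcal{A}_\Gamma)(q,p)=(r_1,r_2)$ holds if and only if $q\in\mathcal{Q}$, $p=M(\lambda q-r_1)$ and
\begin{equation}\label{eq:weak}
b_{\Gamma,\lambda}(q,v)=\textstyle\int_0^Lv^\tp r_2\dd\xi+\lambda\mu(r_1,v)+d(r_1,v)
\end{equation}
for all $v\in\mathcal{Q}$.
Since $a_\Gamma$ is coercive and $\mathcal{Q}$ embeds compactly in $L^2$, the resolvent $R_\Gamma(\lambda)$ is compact. By the Fredholm alternative, $b_{\Gamma,\lambda}$ defines an isomorphism from $\mathcal{Q}$ onto its dual unless $\lambda$ is an eigenvalue.

Suppose that $\Gamma_*\in\Sigma$, and choose $\delta\in(0,\tfrac12)$ such that $R_{\Gamma_*}$ is bounded on $\re\lambda>-\delta$.
For such $\lambda$ and $g\in\mathbb{C}^m$, let $q_\lambda\in\mathcal{Q}$ solve
\begin{equation}\label{eq:forced}
b_{\Gamma_*,\lambda}(q_\lambda,v)=v_\partial^\tp Ng\,,\quad v\in\mathcal{Q}\,.
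\end{equation}
The corresponding state and the boundary compliance are
\begin{equation*}
E(\lambda)g=(q_\lambda,\lambda Mq_\lambda)\,,\quad G(\lambda)g=N^\tp(q_\lambda)_\partial\,.
\end{equation*}
Our first lemma is a criterion of Nyquist type.

\begin{lem}\label{lem:nyquist}
Let $\Gamma_*\in\Sigma$, $\Gamma\in\mathbb{S}^m_+$ and $\Delta=\Gamma-\Gamma_*$.
\begin{enumerate}[label=(\alph*)]
\item On $\re\lambda>-\delta$, $G$ is holomorphic and bounded, and $\|E(\lambda)\|^2\lesssim1+|\lambda|$. For $\re\lambda>0$ we have $|G(\lambda)|\lesssim1/\re\lambda$.
\item $G=G^\tp$, $G(\bar\lambda)=\overline{G(\lambda)}$, and $g^*\im G(i\omega)g=-\omega\, d(q_{i\omega},\bar q_{i\omega})$ for $\omega\in\mathbb{R}$.
\item $i\omega$ is an eigenvalue of $\mathcal{A}_\Gamma$ if and only if $I+G(i\omega)\Delta$ is singular. Otherwise $\|R_\Gamma(i\omega)\|\lesssim1+|(I+G(i\omega)\Delta)^{-1}|$.
\item $\Gamma\in\Sigma$ if and only if $I+G_0\Delta$ is invertible for every $G_0$ in the closure $\mathcal{G}$ of $G(i\mathbb{R})$.
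\end{enumerate}
\end{lem}

All examples will be of one simple type.
A \emph{wave plant} has $n=m+1$, $A=B=\mathcal{R}_{22}=0$, $P=I$, and the closed loop
\begin{equation}\label{eq:waveplant}
\begin{gathered}
M\ddot q=(Cq_\xi)_\xi\,,\quad w(L)=-q(L)-\dot q(L)\,,\\
w(0)=\hat\Gamma q(0)\,,\quad \hat\Gamma=\operatorname{diag}(\Gamma,0)\,.
\end{gathered}
\end{equation}
Assumptions (A1)--(A3) hold for all symmetric, bounded and uniformly positive measurable $M$ and $C$.
An eigenvector for an imaginary eigenvalue satisfies $q(L)=w(L)=0$ and therefore vanishes. Hence every gain is asymptotically stabilizing.
At a frequency $\omega\geq1$, the pair $y=(y_1,y_2)=(q,w/\omega)$ obeys
\begin{equation}\label{eq:ode}
y_\xi=\omega\begin{bmatrix}0&C^{-1}\\-M&0\end{bmatrix}y\,,\quad y_2(0)=\frac1\omega\hat\Gamma y_1(0)\,.
\end{equation}
We define the dwell time
\begin{equation}\label{eq:dwell}
\Theta(\omega)=\sup_y\ |y(L)|^{-2}\textstyle\int_0^L|y|^2\dd\xi\,,
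\end{equation}
where $y$ ranges over the nonzero real solutions of \eqref{eq:ode}.
The next lemma is the counterpart for wave plants of Theorem~5.4 in \cite{KW}. We prove it because boundary springs are not part of their setting.

\begin{lem}\label{lem:dwell}
For a wave plant, $\Theta(\omega)\lesssim\|R_\Gamma(i\omega)\|$ for $\omega\geq1$. Moreover, $\Gamma\in\Sigma$ if and only if $\Theta$ is bounded on $[1,\infty)$.
\end{lem}

Finally, we introduce the layer that concentrates a mode at the boundary.
For a design frequency $\Omega$ we put $s=\Omega\xi$, $k=\omega/\Omega$ and $\kappa=k-1$, and a prime denotes $\mathrm{d}/\mathrm{d}s$.
A real solution is encoded as $\psi=y_1+iy_2$, so that $|\psi|=|y|$ and
\begin{equation}\label{eq:psi}
\psi'=k(C^{-1}y_2-iMy_1)\,.
\end{equation}
Fix $\gamma\in(0,1)$ and let
\begin{equation*}
D_{\rm c}(s)=1+\gamma\textstyle\int_0^s\cos^2\,,\quad D_{\rm s}(s)=1+\gamma\int_0^s\sin^2\,.
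\end{equation*}
For $s_1\in2\pi\mathbb{N}$ we set $D=1+\gamma s_1/2$ and $\Omega=D^2$.
The \emph{resonator} is the layer $0\leq s\leq s_1$ with
\begin{equation*}
M=C=Z^2I\,,\quad Z=D_{\rm s}/D_{\rm c}\,.
\end{equation*}
As $D_{\rm c}-D_{\rm s}=\gamma\sin s\cos s$, we have $|Z-1|\leq\gamma/2$ and $Z(0)=Z(s_1)=1$.

\begin{lem}\label{lem:res}
Let $\sigma=\kappa s_1D$. Real solutions in the resonator have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $k=1$ and $y(0)=(c,\tilde c/D^2)$, then $D\psi(s_1)=c+i\tilde c+O(|\tilde c|/D)$.
\item If $y$ satisfies \eqref{eq:ode}, $y_1(0)=c$ and $|\kappa|(1+s_1)\leq\frac12$, then
\begin{equation*}
D\psi(s_1)=c+i(\hat\Gamma-\sigma I)c+O\bigl((1+|\sigma|)^2|c|/D\bigr)\,,
\end{equation*}
and the leading term has norm $\asymp(1+|\sigma|)|c|$.
\item If $y$ satisfies \eqref{eq:ode} and $D$ is large, then $D^{-2}\int_0^{s_1}|y|^2\dd s\lesssim|y(s_1)|^2$ for all $\omega\geq1$.
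\item If $k\geq2$, then $|y(s)|\asymp|y(s_1)|$ on $[0,s_1]$, and $|y(s_1)|=(1+O(s_0+1/k))|y(s_0)|$ for $s_0\in[0,1]$. The constants depend only on $\gamma$.
\end{enumerate}
\end{lem}

The three lemmas are proved in Appendices~\ref{app:nyquist}--\ref{app:res}.

\section{Main Theorems}\label{sec:main}

We can now describe all sets of exponentially stabilizing gains.

\begin{thm}\label{th:main}
Let $m\geq1$. A subset of $\mathbb{S}^m_+$ is the set $\Sigma$ of some plant with $m$ inputs if and only if it has the form
\begin{equation}\label{eq:sigma}
\{\Gamma\in\mathbb{S}^m_+:\Gamma u\neq f\text{ for all }(u,f)\in\mathcal{B}\}
\end{equation}
for a compact subset $\mathcal{B}$ of the unit sphere of $\mathbb{R}^m\times\mathbb{R}^m$.

Given such a $\mathcal{B}$, a countable set $\mathcal{B}_0\subset\mathcal{B}$ and $\varepsilon,L>0$, the set \eqref{eq:sigma} is realized by a wave plant on $[0,L]$ with the following properties. The matrices $M$ and $C$ are piecewise smooth on every $[\xi_0,L]$ with $\xi_0>0$, they satisfy $|M-I|,|C-I|\leq\varepsilon$, and
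\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\ (\log t)^8\,\|e^{t\mathcal{A}_\Gamma}\mathcal{A}_\Gamma^{-1}\|>0
\end{equation}
whenever $\Gamma u=f$ for some $(u,f)\in\mathcal{B}_0$.
\end{thm}

\begin{pf}
\emph{Step 1: necessity.}
If $\Sigma$ is empty, take $\mathcal{B}$ to be the whole sphere.
Otherwise fix $\Gamma_*\in\Sigma$, and let $\mathcal{B}$ consist of the real unit vectors $(u,f)$ with
\begin{equation*}
u+G_0(f-\Gamma_*u)=0\quad\text{for some }G_0\in\mathcal{G}\,.
\end{equation*}
This set is compact because $\mathcal{G}$ is compact.
By Lemma~\ref{lem:nyquist}(d), it suffices to show that a singular matrix $I+G_0\Delta$ has a real null vector.

Let $u+G_0\Delta u=0$ with $0\neq u\in\mathbb{C}^m$, and put $g=\Delta u$.
The number $g^*G_0g=-u^*\Delta u$ is real. By Lemma~\ref{lem:nyquist}(b), $G_0$ is symmetric and $\im G_0$ is semidefinite, so $(\im G_0)g=0$.
Thus $u$ solves the real equations $(\im G_0)\Delta u=0$ and $u+(\re G_0)\Delta u=0$, and so do $\re u$ and $\im u$.

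\emph{Step 2: a cell.}
For the converse we may assume $\varepsilon\leq\frac12$. We may also assume $\mathcal{B}\neq\emptyset$, since adding a point $(0,f)$ does not change \eqref{eq:sigma}.
For $\zeta=(u,f)\in\mathcal{B}$ we introduce the unit vectors
\begin{equation*}
\hat\zeta=\tfrac1{\sqrt2}(u+if,\,1)\,,\quad \nu=\tfrac1{\sqrt2}(1,i,0,\dots,0)
\end{equation*}
in $\mathbb{C}^n$, $n=m+1$.
The cell with parameters $D$ and $\zeta$ has design frequency $\Omega=D^2$ and consists of three consecutive parts.

The first part is the resonator.
Let $z$ be its normalized output $\psi(s_1)$ for $k=1$ and $y(0)=((u,1),(f,0)/D^2)$. Lemma~\ref{lem:res}(a) gives $z=\hat\zeta+O(1/D)$.

The second part is a \emph{rotator}. It has three layers of a fixed length $s_{\rm r}\in2\pi\mathbb{N}$. In each of them $M=C^{-1}=I+S/s_{\rm r}$ with a constant real symmetric $S$, $|S|\leq\pi$.
By \eqref{eq:psi} we have $\psi'=-ikM\psi$, so $|\psi|$ is constant. The transfer matrix $U(k)$ of the rotator is unitary and satisfies $|U(k)-U(1)|\lesssim|\kappa|$.
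At $k=1$ a layer acts as $e^{-iS}$, which can be any diagonal unitary matrix or any real reflection in a hyperplane.
Making $z$ real, reflecting it, and adjusting the phases, we arrange that $U(1)z=\nu$.

The third part is a helical \emph{grating} of length $D^{3/2}$. With $s$ measured from its entrance and $h=D^{-5/4}$, it is given by
\begin{equation*}
M=I+hH\,,\quad C^{-1}=I-hH\,,\quad H=2\im(e^{-2is}\nu\nu^\tp)\,.
\end{equation*}
Here $H$ is real symmetric and $|H|=1$.

We fix $\gamma$ so small and $s_{\rm r}$ so large that $|M-I|,|C-I|\leq\varepsilon$ in the whole cell for all large $D$.
In the variable $\xi$ the cell has length $l=(s_1+3s_{\rm r}+D^{3/2})/D^2$, so that $\Omega^{-1/4}\leq l\lesssim\Omega^{-1/4}$.

\emph{Step 3: the grating.}
Here \eqref{eq:psi} becomes $\psi'=-ik\psi-ikhH\bar\psi$.
Since $\nu^\tp\nu=0$, we can decompose orthogonally $\psi=e^{-is}\alpha\nu+e^{is}\tilde\alpha\bar\nu+\psi_\perp$. This gives $\psi_\perp'=-ik\psi_\perp$ and
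\begin{equation*}
\alpha'=-i\kappa\alpha-kh\bar\alpha\,,\quad \tilde\alpha'=-i(k+1)\tilde\alpha+kh\bar{\tilde\alpha}\,.
\end{equation*}
These equations conserve $\kappa|\alpha|^2-kh\im\alpha^2$ and $(k+1)|\tilde\alpha|^2+kh\im\tilde\alpha^2$, respectively.
Hence $|\tilde\alpha|$ changes only by a factor $1+O(h)$, and the same holds for $|\alpha|$ if $k\geq2$.
Whenever $|\kappa|\geq2kh$, any two values of $|\alpha|$ differ by at most a factor $\sqrt3$.

It remains to study the \emph{band} $|\kappa|\leq2kh$, in which $|\kappa|\leq3h$.
Put $\eta=\kappa/(kh)\in[-2,2]$ and $\alpha=\alpha_1+i\alpha_2$. In the variable $\vartheta=khs\in[0,kD^{1/4}]$ we obtain
\begin{equation}\label{eq:band}
\partial_\vartheta\alpha_1=-\alpha_1+\eta\alpha_2\,,\quad \partial_\vartheta\alpha_2=-\eta\alpha_1+\alpha_2\,,
\end{equation}
and thus $\partial_\vartheta^2\alpha=(1-\eta^2)\alpha$.
For $|\eta|\leq1$ the function $|\alpha|^2$ is convex, and for $|\eta|>1$ we have $|\alpha(\vartheta)|\leq(1+3\vartheta)|\alpha(0)|$.
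Let $\psi_{\rm in}$ and $\psi_{\rm out}$ be the values at the entrance and the exit.
For all $k$ it follows that $|\psi|\lesssim D^{1/4}(|\psi_{\rm in}|+|\psi_{\rm out}|)$, and therefore
\begin{equation}\label{eq:gratint}
D^{-2}\textstyle\int_0^{D^{3/2}}|\psi|^2\dd s\lesssim|\psi_{\rm in}|^2+|\psi_{\rm out}|^2\,.
\end{equation}
In the band we also have the lower bound
\begin{equation}\label{eq:gratlow}
3|\alpha_{\rm out}|^2\geq\max\bigl\{\bigl|\eta|\alpha|^2-2\alpha_1\alpha_2\bigr|,\ (|\alpha_2|-|\alpha_1|)_+^2\bigr\}
\end{equation}
with the right-hand side evaluated at the entrance.
Indeed, the first entry is conserved, and it dominates the second one if $|\eta|\geq1$.
If $|\eta|\leq1$, then $\partial_\vartheta(\alpha_2^2-\alpha_1^2)=2|\alpha|^2-4\eta\alpha_1\alpha_2\geq0$, which yields the second entry.
From now on $\alpha$ denotes the entrance value $\nu^*\psi_{\rm in}$.

\emph{Step 4: the dwell time of a cell.}
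Fix $\Gamma$ and consider cells with parameters $D_j\to\infty$ and $\zeta_j=(u_j,f_j)\in\mathcal{B}$.
Let $\Theta_j$ be the dwell time \eqref{eq:dwell} of the $j$-th cell alone, with its length $l_j$ in place of $L$. We claim the following.
\begin{enumerate}[label=(C\arabic*)]
\item If $\Gamma$ belongs to \eqref{eq:sigma}, then $\Theta_j(\omega)\lesssim1$ for all large $j$ and all $\omega\geq1$.
\item If $\zeta_j\to(u,\Gamma u)$, then $\Theta_j(\omega_j)\to\infty$ for suitable $\omega_j=(1+o(1))\Omega_j$.
\item If $f_j=\Gamma u_j$, then $\Theta_j(\Omega_j)\gtrsim\exp(2\Omega_j^{1/8})$.
\end{enumerate}

For (C1), note that $|\psi_{\rm in}|=|\psi(s_1)|$. By Lemma~\ref{lem:res}(c) and \eqref{eq:gratint}, it suffices to prove $|\psi_{\rm in}|\lesssim|\psi_{\rm out}|$.
Suppose instead that, along a subsequence, there are frequencies and solutions of \eqref{eq:ode} with $|\psi_{\rm in}|=1$ and $\psi_{\rm out}\to0$.
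By Step~3 these frequencies eventually lie in the band, and $\psi_{\rm in}=\alpha\nu+o(1)$.
We may assume that $\alpha$, $\eta$ and $\zeta_j$ converge, and we denote the limits by $\alpha$, $\eta$ and $\zeta=(u,f)\in\mathcal{B}$.
Then $|\alpha|=1$, and \eqref{eq:gratlow} gives
\begin{equation}\label{eq:limit}
\eta=2\alpha_1\alpha_2\,,\quad|\alpha_2|\leq|\alpha_1|\,.
\end{equation}
In particular $\alpha_1\neq0$. Moreover, $\psi(s_1)=U(k)^{-1}\psi_{\rm in}\to\alpha\hat\zeta$.

In the band we have $|\kappa|(1+s_1)\lesssim D^{-1/4}$, so Lemma~\ref{lem:res}(b) applies with a relative error that tends to zero.
Hence there are real vectors $c_j$ with
\begin{equation*}
c_j+i(\hat\Gamma-\sigma_jI)c_j\to\alpha\hat\zeta\,.
\end{equation*}
The last row of $\hat\Gamma$ vanishes and the last entry of $\alpha\hat\zeta$ is $\alpha/\sqrt2$. Therefore $\sigma_j\to-\alpha_2/\alpha_1$.
Since $\kappa/(kh)=O(|\sigma|D^{-3/4})$, this forces $\eta=0$, and then $\alpha_2=0$ by \eqref{eq:limit}.
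Consequently $\sigma_j\to0$ and $\hat\zeta=c+i\hat\Gamma c$ with a real $c$. This means $f=\Gamma u$, which is a contradiction.

For (C2), put $\zeta=(u,\Gamma u)$, take $y_1(0)=c=(u,1)$ and let $\sigma$ range over $[-1,1]$.
By Lemma~\ref{lem:res}(b) we have, uniformly in $\sigma$,
\begin{align*}
D\psi(s_1)&=\sqrt2\,\hat\zeta-i\sigma c+o(1)\,,\\
D\alpha&=\sqrt2-i\sigma\hat\zeta^*c+o(1)\,.
\end{align*}
Thus $D\alpha_1=O(1)$ and $D\alpha_2=-\sigma|c|^2/\sqrt2+o(1)$, while $\eta=o(1)$.
The intermediate value theorem provides $\sigma_j\to0$ at which
\begin{equation*}
\alpha_2=\eta\alpha_1\big/\bigl(1+\sqrt{1-\eta^2}\bigr)\,.
\end{equation*}
This is the eigenline of \eqref{eq:band} for the eigenvalue $-\sqrt{1-\eta^2}$, so $D\alpha_{\rm out}\to0$.
As $D\psi_{\rm in}=\sqrt2\,\nu+o(1)$, the other components of $D\psi_{\rm out}$ tend to zero as well.
On the other hand,
\begin{equation}\label{eq:mass}
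\textstyle\int_0^{l_j}|y|^2\dd\xi\geq D^{-2}\int_0^1|y|^2\dd s\gtrsim D^{-2}\,,
\end{equation}
which proves (C2).

For (C3), take $k=1$ and $y_1(0)=(u_j,1)$.
By the definition of $z$, the vector $\psi_{\rm in}$ is a positive multiple of $\nu$ of norm $O(1/D)$.
Since $\eta=0$, we get $|\psi_{\rm out}|=\exp(-D^{1/4})|\psi_{\rm in}|$, and \eqref{eq:mass} gives the claim.

\emph{Step 5: assembly.}
Enlarge $\mathcal{B}_0$ to a countable dense subset of $\mathcal{B}$, and let $(\zeta_j)$ visit each of its points infinitely often.
Choose $D_1$ large, with $l_1\leq\min\{1,L\}$, and choose $D_{j+1}$ such that
\begin{equation}\label{eq:scales}
l_{j+1}\leq\exp(-\Omega_j^3)\,.
\end{equation}
Then $l_{j+1}<l_j$ and $\Omega_{j+1}\geq2\Omega_j^2$.
On $(l_{j+1},l_j]$ we let $M$ and $C$ be those of the $j$-th cell placed on $[0,l_j]$, and on $(l_1,L]$ we put $M=C=I$.
None of these choices depends on $\Gamma$.

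Let $\Omega_{j-1}^2<\omega\leq\Omega_j^2$ and let $y$ solve \eqref{eq:ode}.
For a cell with index $j'<j$ we have $k\geq\Omega_{j'}$.
By Lemma~\ref{lem:res}(d) and Step~3, all values of $|y|$ on $[l_{j'+1},l_{j'}]$ are comparable, and the two end values differ by a factor
\begin{equation*}
1+O\bigl(\Omega_{j'}l_{j'+1}+\Omega_{j'}^{-1}+D_{j'}^{-5/4}\bigr)\,.
\end{equation*}
These errors are small and summable. Hence $|y(\xi)|\asymp|y(L)|$ on $[l_j,L]$, uniformly in $j$.

On $[0,l_j]$ we compare $y$ with the solution $\tilde y$ of the intact $j$-th cell that has the same initial value.
Both coefficient matrices in \eqref{eq:ode} have norm at most $2$, and they agree outside $[0,l_{j+1}]$.
Gronwall's inequality and \eqref{eq:scales} give the pointwise bound
\begin{equation*}
|y-\tilde y|\leq4\omega l_{j+1}e^{4\omega}|\tilde y|\leq\tfrac12|\tilde y|\,.
\end{equation*}
Altogether, for $\Omega_{j-1}^2<\omega\leq\Omega_j^2$,
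\begin{equation}\label{eq:compare}
\Theta_j(\omega)\lesssim\Theta(\omega)\lesssim1+\Theta_j(\omega)\,.
\end{equation}

The function $\Theta$ is bounded on bounded frequency intervals.
If $\Gamma$ belongs to \eqref{eq:sigma}, then (C1), \eqref{eq:compare} and Lemma~\ref{lem:dwell} show that $\Gamma\in\Sigma$.
Otherwise a subsequence of $(\zeta_j)$ converges to a point $(u,\Gamma u)$, and (C2) shows that $\Gamma\notin\Sigma$.

Finally, let $(u,\Gamma u)\in\mathcal{B}_0$.
By (C3), \eqref{eq:compare} and Lemma~\ref{lem:dwell}, for infinitely many $j$ there is a unit vector $x_j\in\mathcal{D}(\mathcal{A}_\Gamma)$ with
\begin{equation*}
\|(i\Omega_jI-\mathcal{A}_\Gamma)x_j\|\lesssim\exp(-2\Omega_j^{1/8})\,.
\end{equation*}
At the time $t_j=\exp(\Omega_j^{1/8})$, Duhamel's formula gives $\|e^{t_j\mathcal{A}_\Gamma}x_j\|\geq1-o(1)$.
As $\|\mathcal{A}_\Gamma x_j\|=(\log t_j)^8+o(1)$, we obtain \eqref{eq:slow}. \hfill$\blacksquare$
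\end{pf}

\begin{cor}\label{cor:scalar}
For $m=1$, the possible sets $\Sigma$ are exactly the relatively open subsets of $[0,\infty)$. Each of them is realized by a wave plant with $n=2$.
\end{cor}

\begin{pf}
The set \eqref{eq:sigma} is relatively open because $\mathcal{B}$ is compact.
Conversely, given an open set, let $\mathcal{B}$ consist of $(0,1)$ and the points $(1,\tau)/\sqrt{1+\tau^2}$ with $\tau\geq0$ outside that set. \hfill$\blacksquare$
\end{pf}

The plants just constructed have a controller away from the damper, coefficients that oscillate at the controlled end, and at least two components.
The next theorem explains the need for these three features.

\begin{thm}\label{th:rigid}
Consider a plant with $\Sigma\neq\emptyset$ that satisfies one of the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $\ker K\cap\operatorname{ran}P\subset\ker N^\tp$.
\item The averages of $M$ and of $C^{-1}$ over $[0,\xi]$ and over $[L-\xi,L]$ converge as $\xi\to0$.
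\item $n=m=1$, $\mathcal{R}_{22}=0$, and $P$, $K$, $T_0$ and $NN^\tp$ are diagonal.
\end{enumerate}
Then every asymptotically stabilizing gain is exponentially stabilizing.
\end{thm}

Before the proof we record a consequence of Lemma~\ref{lem:nyquist}(a) for $m=1$.
By Montel's theorem, every real sequence $(\omega_j)$ has a subsequence along which $G(i\omega_j+z)$ converges locally uniformly on $\re z>-\delta$. Every such limit $F$ satisfies
\begin{equation}\label{eq:liouville}
F(i\mathbb{R})\subset\mathbb{R}\quad\Longrightarrow\quad F\equiv0\,.
\end{equation}
Indeed, Schwarz reflection then extends $F$ to a bounded entire function, and $|F(z)|\lesssim1/\re z$ for $\re z>0$.

\begin{pf}
Fix $\Gamma_*\in\Sigma$, and suppose that $\Gamma\notin\Sigma$ is asymptotically stabilizing.
By Lemma~\ref{lem:nyquist}, there are $\omega_j\to\infty$ with $\det(I+G(i\omega_j)\Delta)\to0$.
In cases (i) and (ii) we exclude this by showing $G(i\omega)\to0$.

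Under (i) we have $|N^\tp q_\partial|^2\lesssim d(q,\bar q)$ on $\mathcal{Q}$. Lemma~\ref{lem:nyquist}(a) and (b) then give $|G(i\omega)|^2\lesssim1/\omega$.

Under (ii), fix $g$ and let $w$ be the flux of $q_{i\omega}$. Put $y(s)=(q_{i\omega},w/\omega)(s/\omega)$.
The bound on $E$ gives $\int_0^{\omega L}|y|^2\dd s\lesssim1$, and \eqref{eq:forced} gives
\begin{equation*}
y'=\left(\begin{bmatrix}0&C^{-1}\\-M&0\end{bmatrix}(s/\omega)+O(1/\omega)\right)y\,.
\end{equation*}
Hence every sequence $\omega\to\infty$ has a subsequence along which $y$ converges locally uniformly on $[0,\infty)$.
By (ii), $M(s/\omega)$ and $C^{-1}(s/\omega)$ converge weak-$*$ to constant positive definite matrices $M_0$ and $C_0^{-1}$.
The limit of $y$ thus solves a constant system, which conserves $y_1^*M_0y_1+y_2^*C_0^{-1}y_2$. Being square integrable, it vanishes.
Therefore $q_{i\omega}(0)\to0$, and the same argument applies at $L$.

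Under (iii) we may assume that the input acts at $\xi=0$ and that (i) fails. This end is then neither clamped nor damped.
Since $\Sigma\neq\emptyset$, the other end is not clamped, and $d(q,v)=K_{11}q(L)v(L)$ with $K_{11}>0$.
Take $g=1$ and $|\re\lambda|<\delta$. Testing \eqref{eq:forced} for $\pm\lambda$ with $q_{\mp\lambda}$ and subtracting gives
\begin{equation*}
G(-\lambda)-G(\lambda)=2\lambda K_{11}q_\lambda(L)q_{-\lambda}(L)\,.
\end{equation*}
If $q_\lambda(L)$ were zero, the flux would vanish at $L$ too. Then $q_\lambda=0$, contrary to \eqref{eq:forced}.
So $G(\lambda)-G(-\lambda)$ has no zero in the strip other than $\lambda=0$.
Let $F$ be a limit of $G(i\omega_j+z)$. Since $F(0)=-1/\Delta$ is real, the function
\begin{equation*}
F(z)-\overline{F(-\bar z)}=\lim_j\bigl(G(i\omega_j+z)-G(-i\omega_j-z)\bigr)
\end{equation*}
vanishes at $z=0$. By Hurwitz's theorem it vanishes identically.
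Now \eqref{eq:liouville} contradicts $F(0)\neq0$. \hfill$\blacksquare$
\end{pf}

Exponential stability can fail on any closed set of scalar gains. In contrast, decay as slow as \eqref{eq:slow} is exceptional as soon as one scalar gain is exponentially stabilizing.
For self-adjoint rank-one perturbations, exceptional sets of coupling constants of dimension zero appear in \cite{DJLS}.

\begin{thm}\label{th:thin}
Consider a plant with $m=1$ and $\Sigma\neq\emptyset$.
Then all but countably many gains are asymptotically stabilizing. All gains outside a set of Hausdorff dimension zero are polynomially stabilizing, with an exponent that may depend on the gain.
\end{thm}

\begin{pf}
Fix $\Gamma_*\in\Sigma$. If $G\equiv0$, then $\Sigma=[0,\infty)$.
Otherwise \eqref{eq:liouville} with $\omega_j=0$ shows that the real analytic function $\im G(i\omega)$ does not vanish identically.
It has countably many zeros, and by Lemma~\ref{lem:nyquist}(c) each of them yields an imaginary eigenvalue for at most one gain. This proves the first claim.

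Fix $\rho>0$, and let $\mathbb{J}$ be the set of $j\in\mathbb{N}$ with $\max_{j\leq\omega\leq j+1}|G(i\omega)|\geq\rho$.
The functions
\begin{equation*}
J_j(z)=\tfrac1{2i}\bigl(G(ij+iz)-G(-ij-iz)\bigr)\,,\quad j\in\mathbb{J}\,,
\end{equation*}
are holomorphic and uniformly bounded on $|\im z|<\delta$, and they equal $\im G(ij+iz)$ for real $z$.
Their closure under locally uniform convergence is compact, and by \eqref{eq:liouville} it does not contain the zero function.
Consequently there are $n_0\in\mathbb{N}$ and sets $Y_j\subset\mathbb{C}$ of at most $n_0$ points such that, uniformly in $j\in\mathbb{J}$,
\begin{equation}\label{eq:zeros}
|J_j(z)|\gtrsim\min\{1,\operatorname{dist}(z,Y_j)\}^{n_0}\,,\quad z\in[0,1]\,.
\end{equation}
To see this, take a function in the closure and a rectangle around $[0,1]$ on whose boundary it has no zero. All nearby functions have the same number of zeros in the rectangle. Dividing these out and applying the minimum principle gives \eqref{eq:zeros} for them, and finitely many such neighbourhoods cover the closure.

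Now let an asymptotically stabilizing gain with $0<|\Delta|\leq1/(2\rho)$ fail to be polynomially stabilizing, and let $\beta>0$.
By Theorem~\ref{th:semigroup}(c) and Lemma~\ref{lem:nyquist}(c), for infinitely many $j$ there is $\omega\in[j,j+1]$ with $|G(i\omega)+1/\Delta|\leq j^{-\beta}$.
If $j$ is large, then $j\in\mathbb{J}$, and \eqref{eq:zeros} gives $\operatorname{dist}(\omega-j,Y_j)\lesssim j^{-\beta/n_0}$.
By Cauchy's estimate, $G$ is Lipschitz on $i\mathbb{R}$. Hence $1/\Delta$ lies in one of $n_0$ intervals of length $O(j^{-\beta/n_0})$ that do not depend on the gain.
The points that lie in such intervals for infinitely many $j$ form a set of Hausdorff dimension at most $n_0/\beta$.
Letting $\beta\to\infty$, and then $\rho\to0$ along a sequence, completes the proof. \hfill$\blacksquare$
\end{pf}

\section{EXAMPLES}\label{sec:example}

We first return to the guided Timoshenko beam of \cite{LES}, whose displacements are the deflection and the rotation of the cross section.
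It has $P=\operatorname{diag}(1,1,1,0)$ and $K=T=NN^\tp$ with $N=(0,0,1,0)^\tp$.
We replace $T$ by $\tau NN^\tp$ with $\tau>0$, and we allow all material parameters to be measurable, bounded and bounded away from zero.
To compare two values of $\tau$, the smaller one is absorbed into $T_0$, so that (A3) holds.
Condition (i) of Theorem~\ref{th:rigid} is satisfied. Moreover, an eigenvector for an imaginary eigenvalue has $N^\tp q_\partial=0$, so it is an eigenvector for every $\tau$.
Hence either all $\tau>0$ are exponentially stabilizing or none is.

The situation is different for the two-component string
\begin{equation*}
\begin{gathered}
M\ddot q=(Cq_\xi)_\xi\,,\quad Cq_\xi\bigr|_L=-(q+\dot q)\bigr|_L\,,\\
Cq_\xi\bigr|_0=\begin{bmatrix}\tau&0\\0&0\end{bmatrix}q\bigr|_0\,,
\end{gathered}
\end{equation*}
which is asymptotically stable for all $\tau\geq0$.
By Theorems~\ref{th:main} and~\ref{th:thin}, each of the following behaviours occurs for suitable $M$ and $C$ that are uniformly as close to $I$ as desired.
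\begin{enumerate}[label=(\arabic*)]
\item The string is exponentially stable for every $\tau>0$, but satisfies \eqref{eq:slow} for $\tau=0$. Here $\mathcal{B}=\mathcal{B}_0=\{(1,0)\}$. Thus the conclusion of \cite{Gibson} and \cite{Triggiani} does not extend to a single boundary spring.
\item The string is exponentially stable if and only if $\tau$ lies outside the Cantor set.
\item The string is exponentially stable if and only if $\tau>1$. It satisfies \eqref{eq:slow} for every rational $\tau\in[0,1]$, and yet it is polynomially stable for almost every $\tau\in[0,1]$.
\end{enumerate}

\section{CONCLUSIONS}

For the ipH-V systems considered here, the sets of exponentially stabilizing proportional gains are exactly those of the form \eqref{eq:sigma}.
The assumptions that guarantee a contraction semigroup therefore do not justify neglecting the boundary stiffness in a proof of exponential stability.
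Collocation, or convergent averages of $M$ and $C^{-1}$ at the ends, does justify it among asymptotically stable closed loops, however rough the coefficients are in the interior.
The exponent $8$ in \eqref{eq:slow} has not been optimized.
It also remains open which sets occur if the unactuated component in \eqref{eq:waveplant} is removed, so that $n=m\geq2$.

\appendix

\section{Proof of Lemma \ref{lem:nyquist}}\label{app:nyquist}

\begin{pf}
(a) Holomorphy follows since $b_{\Gamma_*,\lambda}$ is invertible and polynomial in $\lambda$.
By \eqref{eq:trace},
\begin{equation}\label{eq:GE}
|G(\lambda)g|^2\lesssim\|E(\lambda)g\|^2/(1+|\lambda|)\,.
\end{equation}
Inserting $v=\bar\lambda\bar q_\lambda$ in \eqref{eq:forced} and taking real parts gives
\begin{equation*}
\re\lambda\,\|E(\lambda)g\|^2\leq|\lambda|\,|G(\lambda)g|\,|g|\,.
\end{equation*}
For $\re\lambda>0$, these two inequalities yield $\|E(\lambda)\|\lesssim|\lambda|^{1/2}/\re\lambda$ and $|G(\lambda)|\lesssim1/\re\lambda$.
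From \eqref{eq:weak} one verifies the identity $E(\lambda)=(I+R_{\Gamma_*}(\lambda))E(\lambda+1)$.
Hence $\|E(\lambda)\|^2\lesssim1+|\lambda|$ on $\re\lambda>-\delta$, and $G$ is bounded there by \eqref{eq:GE}.

(b) The first two identities hold because the forms are symmetric with real coefficients.
The third is the imaginary part of \eqref{eq:forced} with $v=\bar q_{i\omega}$.

(c) Let $r\in\mathcal{X}$ and $(q_*,p_*)=R_{\Gamma_*}(i\omega)r$.
The forms for $\Gamma$ and $\Gamma_*$ differ by $v_\partial^\tp N\Delta N^\tp q_\partial$.
Therefore the solutions $x=(q,p)$ of $(i\omega I-\mathcal{A}_\Gamma)x=r$ correspond bijectively, via $u=N^\tp q_\partial$, to the solutions of
\begin{equation*}
(I+G(i\omega)\Delta)u=N^\tp(q_*)_\partial\,,
\end{equation*}
and $x=(q_*,p_*)-E(i\omega)\Delta u$.
The case $r=0$ gives the statement on eigenvalues.
From $i\omega q_*=M^{-1}p_*+r_1$ and \eqref{eq:trace} we get $|(q_*)_\partial|^2\lesssim\|r\|^2/(1+|\omega|)$.
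This compensates the growth of $E(i\omega)$ and proves the resolvent bound.

(d) If $I+G_0\Delta$ is invertible on the compact set $\mathcal{G}$, its inverse is bounded there. Then $\Gamma\in\Sigma$ by (c) and Theorem~\ref{th:semigroup}.
Conversely, if $\Gamma\in\Sigma$, then the compliance $G_\Gamma$ formed with $\Gamma$ in place of $\Gamma_*$ is bounded on $i\mathbb{R}$ by (a).
It satisfies $G_\Gamma=G(I-\Delta G_\Gamma)$, whence $(I+G\Delta)(I-G_\Gamma\Delta)=I$.
So $(I+G\Delta)^{-1}$ is bounded on $i\mathbb{R}$, and invertibility extends to $\mathcal{G}$. \hfill$\blacksquare$
\end{pf}

\section{Proof of Lemma \ref{lem:dwell}}\label{app:dwell}

\begin{pf}
We drop the index $\Gamma$ from $\mathcal{A}$ and $R$.
For $x=(q,p)\in\mathcal{D}(\mathcal{A})$ put $\mathcal{C}x=(M^{-1}p)(L)$. The power balance reads $\re\langle\mathcal{A}x,x\rangle=-|\mathcal{C}x|^2$.

Let $\omega\geq1$ and $c\in\mathbb{C}^n$, and let $\varphi$ solve $b_{\Gamma,i\omega}(\varphi,v)=c^\tp v(L)$ for all $v\in\mathcal{Q}$.
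For $(q,p)=R(i\omega)r$ we take $v=i\omega q-r_1$ and use \eqref{eq:weak}. This gives
\begin{equation*}
c^\tp\mathcal{C}R(i\omega)r=i\omega\textstyle\int_0^L\varphi^\tp r_2\dd\xi-a_\Gamma(r_1,\varphi)\,.
\end{equation*}
With $w=C\varphi_\xi$ and $y=(\varphi,w/\omega)$, the squared norm of this functional of $r$ is
\begin{equation*}
\omega^2\mu(\varphi,\bar\varphi)+a_\Gamma(\varphi,\bar\varphi)\asymp\omega^2\textstyle\int_0^L|y|^2\dd\xi\,.
\end{equation*}
As $c$ varies, $y$ ranges over all complex solutions of \eqref{eq:ode}, and $c=w(L)+(1+i\omega)\varphi(L)$.
The function $\im(\varphi^*w)$ is constant and vanishes at $\xi=0$. Therefore
\begin{equation*}
|c|^2=|w(L)+\varphi(L)|^2+\omega^2|\varphi(L)|^2\asymp\omega^2|y(L)|^2\,.
\end{equation*}
Real and complex solutions give the same supremum in \eqref{eq:dwell}, so $\|\mathcal{C}R(i\omega)\|^2\asymp\Theta(\omega)$.
The power balance yields $\|\mathcal{C}R(i\omega)\|^2\leq\|R(i\omega)\|$. This proves the first claim, and $\Theta$ is bounded if $\Gamma\in\Sigma$.

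Conversely, let $\Theta$ be bounded. By continuity and conjugation, $c_0=\sup_{\omega\in\mathbb{R}}\|\mathcal{C}R(i\omega)\|$ is finite.
Let $x\in\mathcal{D}(\mathcal{A})$ with $\|x\|=1$, and put $r=(i\omega I-\mathcal{A})x$.
The identity $i(\omega'-\omega)R(i\omega')x=R(i\omega)r-R(i\omega')r$ gives
\begin{equation*}
|\mathcal{C}R(i\omega')x|\leq c_0\min\{1,\,2\|r\|/|\omega'-\omega|\}\,.
\end{equation*}
By asymptotic stability, the power balance and Plancherel's theorem,
\begin{align*}
1&=2\textstyle\int_0^\infty|\mathcal{C}e^{t\mathcal{A}}x|^2\dd t\\
&=\tfrac1\pi\textstyle\int_{\mathbb{R}}|\mathcal{C}R(i\omega')x|^2\dd\omega'\leq\tfrac8\pi c_0^2\|r\|\,.
\end{align*}
Thus $R$ is bounded on $i\mathbb{R}$, and $\Gamma\in\Sigma$. \hfill$\blacksquare$
\end{pf}

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

\begin{pf}
The components decouple, so we first solve the scalar equation.
Put $g_1=\cos s/D_{\rm c}$ and $g_2=\sin s/D_{\rm s}$, so that $V=Z'/Z=\gamma(g_2\sin s-g_1\cos s)$.
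The pair $\hat y=(Zy_1,y_2/Z)$ satisfies
\begin{equation}\label{eq:dirac}
\hat y_1'=k\hat y_2+V\hat y_1\,,\quad\hat y_2'=-k\hat y_1-V\hat y_2\,.
\end{equation}
From $D_{\rm c}-D_{\rm s}=\gamma\sin s\cos s$ it follows that $(g_1,-g_2)$ solves \eqref{eq:dirac} for $k=1$.
For complex $k\neq\pm1$, let $v_1'=kv_2$ and $v_2'=-kv_1$, and put
\begin{equation*}
I_1=-\frac{v_1\sin s+kv_2\cos s}{k^2-1}\,,\quad I_2=\frac{kv_1\sin s+v_2\cos s}{k^2-1}\,.
\end{equation*}
These functions satisfy
\begin{gather*}
I_1'=v_1\cos s\,,\quad I_1+kI_2=v_1\sin s\,,\\
I_2'=v_2\sin s\,,\quad kI_1+I_2=-v_2\cos s\,.
\end{gather*}
Substitution now shows that $(v_1-\gamma g_1I_1,\,v_2-\gamma g_2I_2)=W(s)v$ solves \eqref{eq:dirac}, where
\begin{equation*}
W(s)=I+\frac{\gamma}{k^2-1}\begin{bmatrix}g_1\sin s&kg_1\cos s\\-kg_2\sin s&-g_2\cos s\end{bmatrix}.
\end{equation*}
The fundamental matrix for $y$ is therefore
\begin{equation}\label{eq:fund}
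\Phi=\begin{bmatrix}Z^{-1}&0\\0&Z\end{bmatrix}W(s)\begin{bmatrix}\cos ks&\sin ks\\-\sin ks&\cos ks\end{bmatrix}W(0)^{-1}.
\end{equation}
It is entire in $k$, and we denote its columns by $\phi$ and $\chi$.
The matrix $W(0)$ is upper triangular with unit diagonal. Since $\det\Phi=1$, we have $\det W=1$, and hence
\begin{equation}\label{eq:Wbound}
|W(s)^{\pm1}-I|\lesssim\frac1{|\kappa|(1+s)}\,,\quad\re k\geq0\,.
\end{equation}
Together with $Z(s_0)=1+O(s_0)$, this proves (d).

By \eqref{eq:fund} and \eqref{eq:Wbound}, the bounds
\begin{equation}\label{eq:columns}
|\phi|\lesssim1\,,\quad|\chi|\lesssim1+s
\end{equation}
hold on the circle $|\kappa|=1/(1+s)$ and for all $k>0$ outside it. By the maximum principle they also hold inside it.
At $k=1$ we have $\phi=(g_1/Z,-Zg_2)$. The Schwarz lemma thus gives, for all $k>0$,
\begin{equation}\label{eq:phi}
|\phi|\lesssim\min\{1,\,(1+s)^{-1}+|\kappa|(1+s)\}\,.
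\end{equation}

Next we evaluate \eqref{eq:fund} at $s=s_1$. With $\theta=\kappa s_1$ and $\Lambda=\gamma k/(k^2-1)$,
\begin{gather*}
\phi=(\cos\theta-\Lambda D^{-1}\sin\theta,\ -\sin\theta)\,,\\
\chi_2=\cos\theta+\Lambda\sin\theta\,,\quad\chi_1=\sin\theta+\Lambda(\chi_2/D-\cos\theta)\,.
\end{gather*}
The Taylor series of $\Lambda\sin\theta$ in $\kappa$ begins with $(D-1)(1+\kappa/2)$. At $k=1$ we therefore obtain
\begin{equation*}
\phi=\bigl(\tfrac1D,0\bigr)\,,\quad\partial_k\phi=\bigl(\tfrac{1-D}{2D},-s_1\bigr)\,,\quad\chi=\bigl(\tfrac{\gamma(D-1)}{4D},D\bigr)\,,
\end{equation*}
which proves (a).
For $|\kappa|(1+s_1)\leq\frac12$, Cauchy's estimates and \eqref{eq:columns} give
\begin{align*}
\phi(s_1)&=(1/D,-\kappa s_1)+O(|\kappa|+\kappa^2D^2)\,,\\
\chi(s_1)&=(0,D)+O(1+|\kappa|D^2)\,.
\end{align*}
The solution of \eqref{eq:ode} with $y_1(0)=c$ is
\begin{equation}\label{eq:split}
y=(\phi_1c,\phi_2c)+\frac1{kD^2}(\chi_1\hat\Gamma c,\chi_2\hat\Gamma c)\,.
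\end{equation}
Since $|\sigma|\asymp|\kappa|D^2$, the expansion in (b) follows. The squared norm of its leading term is $|c|^2+|(\hat\Gamma-\sigma I)c|^2\asymp(1+|\sigma|)^2|c|^2$.

It remains to prove (c).
If $|\kappa|\geq\frac12$, then $\Phi^{\pm1}$ is bounded, and the claim follows from $s_1\lesssim D$.
Let $|\kappa|\leq\frac12$, $|c|=1$ and $\rho=\min\{1,(1+|\sigma|)/D\}$.
By \eqref{eq:columns}, the second term of \eqref{eq:split} is $O(1/D)$. Thus \eqref{eq:phi} gives $|y(s)|\lesssim(1+s)^{-1}+\rho$, and
\begin{equation*}
\textstyle\int_0^{s_1}|y|^2\dd s\lesssim1+D\rho^2\lesssim D^2\rho^2\,.
\end{equation*}
We have to show that $|y(s_1)|\gtrsim\rho$.
If $\rho$ is at most a sufficiently small constant $\rho_0$, this follows from (b).
If $\rho>\rho_0$ and $D$ is large, then $|\kappa|(1+s_1)\geq\rho_0/2$, so $W(s_1)^{-1}$ is bounded by \eqref{eq:Wbound}.
Hence $|\phi(s_1)|\gtrsim1$, which dominates the second term of \eqref{eq:split}. \hfill$\blacksquare$
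\end{pf}

\end{document}
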